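\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\xrightarrow{\Prob}}

\begin{document}

\title{A short consistency proof for kernel effective sample size\\ via weighted Gram sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

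\begin{abstract}
Kernel effective sample size measures how well Markov chain Monte Carlo output approximates its target law, without reference to coordinates. \citet{you2026} proved that a lag-window estimator of this quantity is consistent for bounded kernels and summable absolute-regularity coefficients, by comparing it lag by lag with an oracle estimator. We give a simpler proof. The long-run variance estimator is a linear combination of Gram entries with deterministic weights, and empirical centering changes those weights only slightly. Their diagonal sums determine its mean, and their absolute row sums bound its variance. Neither an oracle estimator nor a stochastic centering remainder is needed. The same argument gives mean-square convergence of the variance estimator and relaxes the bandwidth condition from $b_n^3/n\to0$ to $b_n^2/n\to0$.
\end{abstract}

\section{Introduction}

Effective sample size (ESS) expresses the accuracy of a Markov chain Monte Carlo run as a number of independent draws. For output on a manifold, \citet{you2026} measures accuracy by the squared maximum mean discrepancy (MMD) between the empirical and target laws \citep{gretton2012}. The resulting ESS is asymptotically $n\gamma_0/\sigma_k^2$, where $\gamma_0$ and $\sigma_k^2$ are the variance and the long-run variance of the kernel features. The population identities behind this formula come from expanding a square. The main estimation result, Theorem~7 of that paper, states that a lag-window estimator of the ratio is consistent. That theorem is our subject.

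The original proof introduces oracle autocovariance estimators, which are centered at the unknown population mean. Three lemmas give summability of the population lags, a bound on the accumulated oracle errors, and a bound on the distance between the oracle and observed estimators. The last of these uses the MMD risk identity to control the sample mean in feature space. A three-term error decomposition then assembles the pieces.

Our proof starts from the identity
\[
\hat\sigma_k^2=\tr\{W(HGH)\}=\tr\{(HWH)G\},
\]
where $G$ is the Gram matrix of the centered features, $H$ is the centering matrix, and $W$ holds the lag weights. In the last expression, empirical centering acts on a deterministic matrix. It changes each weight by $O(b_n/n^2)$, where $b_n$ is the bandwidth. One covariance lemma then gives
\[
\E\hat\sigma_k^2\to\sigma_k^2,
\qquad
\Var(\hat\sigma_k^2)=O(b_n^2/n).
\]

This route has three benefits. First, the oracle estimators, their lag-by-lag analysis, and the stochastic bound on the sample mean all disappear. Second, a single application of dominated convergence accounts for centering, tapering, and truncation. Third, the condition $b_n^3/n\to0$ weakens to $b_n^2/n\to0$. This admits the bandwidth $\lfloor n^{1/3}\rfloor$, which is used in the experiments of \citet{you2026} but is not covered by the theorem there.

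The ingredients are classical. \citet{song1993} study variance estimators for scalar simulation output through the coefficients of a quadratic form. The decoupling inequality we use, and the device of detaching one argument of a degenerate kernel, are due to \citet{yoshihara1976}; see also \citet[Lemma~4.1]{dehling2009}. Our covariance lemma is a variant of \citet[Lemma~2]{mikhailov2019}, who treat general bounded functions of a real sequence by repeated decoupling. Here one decoupling suffices. The bound on the population lags and the final passage to the ESS ratio are as in \citet{you2026}. What we contribute is the short proof obtained by combining these tools after moving the centering onto the weights.

Lag-window estimators also have a large literature under other hypotheses. For finite-dimensional data, bandwidths of order below $n^{1/2}$ appear in \citet{hansen1992}. For scalar data, \citet{atchade2011} and \citet{yaskov2015} use quadratic forms to reach $b_n=o(n)$. The former work uses martingale approximation for Markov chains, assumes a smooth window, and treats centering as a separate remainder. The latter uses variance inequalities under its own weak-dependence conditions. None of these results is invoked below.

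Section~\ref{sec:definition} fixes notation and writes the estimator as a weighted Gram sum. Section~\ref{sec:consistency} states the covariance lemma and the consistency theorem, and Section~\ref{sec:discussion} comments on the scope of the argument. The Appendix contains the complete proofs.

\section{The estimator as a weighted Gram sum}
\label{sec:definition}

We use the setting and the estimator of \citet{you2026}. Geometry plays no role in the argument, so $\{X_t\}_{t\in\Z}$ may be any strictly stationary process on a measurable space $(M,\mathcal B)$. Its marginal law is denoted by $\Pi$.

\subsection{Population quantities}

\begin{assumption}[Bounded kernel]
\label{ass:kernel}
The function $k:M\times M\to\R$ is a symmetric positive-definite kernel with reproducing-kernel Hilbert space $\Hk$. It satisfies $K_0=\sup_x k(x,x)<\infty$, and $x\mapsto k(x,\cdot)\in\Hk$ is Bochner measurable.
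\end{assumption}

Put $\mu_\Pi=\int k(x,\cdot)\,\Pi(dx)$ and $\phi(x)=k(x,\cdot)-\mu_\Pi$, so that $\E\phi(X_t)=0$ and $\|\phi(x)\|_{\Hk}^2\le c:=4K_0$. Define
\[
G_{st}=\inner{\phi(X_s)}{\phi(X_t)}_{\Hk},
\qquad
\gamma_\ell=\E G_{0\ell}.
\]
Then $|G_{st}|\le c$ and $\E G_{st}=\gamma_{t-s}=\gamma_{s-t}$. When the lags are absolutely summable, the long-run variance is
\[
\sigma_k^2=\sum_{\ell\in\Z}\gamma_\ell=\gamma_0+2\sum_{\ell=1}^\infty\gamma_\ell.
\]

For interpretation only, we recall the risk identity of \citet[Theorems~1 and~2]{you2026}. The empirical law $\hat\Pi_n$ satisfies $\MMD_k^2(\hat\Pi_n,\Pi)=n^{-2}\sum_{s,t=1}^nG_{st}$. Collecting terms by lag gives
\[
n\,\E\MMD_k^2(\hat\Pi_n,\Pi)=\sum_{|\ell|<n}\Big(1-\frac{|\ell|}{n}\Big)\gamma_\ell,
\]
which tends to $\sigma_k^2$ under summability. Since $m$ independent draws have risk $\gamma_0/m$, the asymptotic ESS is $\ESS_k^{\mathrm{asy}}=n\gamma_0/\sigma_k^2$ when $\sigma_k^2>0$.

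\subsection{Moving the centering onto the weights}

Write $K=\{k(X_s,X_t)\}_{s,t=1}^n$, $G=\{G_{st}\}_{s,t=1}^n$, and $H=I-n^{-1}\mathbf 1\mathbf 1^T$. For an integer bandwidth $0\le b_n<n$ and a window $w$ with $w(0)=1$, the estimators are
\[
\hat\gamma_\ell=\frac1{n-\ell}\sum_{t=1}^{n-\ell}(HKH)_{t,t+\ell},
\qquad
\hat\sigma_k^2=\hat\gamma_0+2\sum_{\ell=1}^{b_n}w\Big(\frac{\ell}{b_n+1}\Big)\hat\gamma_\ell,
\qquad
\widehat{\ESS}_k=\frac{n\hat\gamma_0}{\hat\sigma_k^2}.
\]
The last quantity may be given any fixed value on the event $\hat\sigma_k^2\le0$.

Collect the lag weights in the symmetric $n\times n$ matrix
\begin{equation}
\label{eq:weights}
W_{st}=\frac{w_{n,t-s}}{n-|t-s|},
\qquad
w_{n,\ell}=
\begin{cases}
w\{|\ell|/(b_n+1)\},&|\ell|\le b_n,\\
0,&|\ell|>b_n.
\end{cases}
\end{equation}
Thus $\hat\sigma_k^2=\tr(WHKH)$, and the entries of $W$ on the diagonal $t-s=\ell$ add up to $w_{n,\ell}$. Because $G_{st}=K_{st}-\mu_\Pi(X_s)-\mu_\Pi(X_t)+\|\mu_\Pi\|_{\Hk}^2$ and $H\mathbf 1=0$, we have $HKH=HGH$. Cycling the trace yields
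\begin{equation}
\label{eq:gram-sum}
\hat\sigma_k^2=\sum_{s,t=1}^nA_{st}G_{st},
\qquad
A=HWH.
\end{equation}
This representation is exact, and $A$ is symmetric and deterministic.

\section{Consistency from two moments}
\label{sec:consistency}

By \eqref{eq:gram-sum}, the first two moments of the estimator depend on the process only through the means and covariances of the Gram entries. This section bounds those quantities and then states the theorem.

\subsection{Covariances of Gram entries}

For $m\ge1$, the absolute-regularity coefficient is
\[
\beta(m)=\frac12\sup\sum_{i,j}|\Prob(E_i\cap F_j)-\Prob(E_i)\Prob(F_j)|.
\]
The supremum runs over $q\in\Z$ and over finite partitions $\{E_i\}\subset\sigma(X_t:t\le q)$ and $\{F_j\}\subset\sigma(X_t:t\ge q+m)$ of the sample space. We set $\beta(0)=1$ and $\beta(-m)=\beta(m)$. These conventions have no effect on summability.

\begin{lemma}[Moments of Gram entries]
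\label{lem:moments}
Under Assumption~\ref{ass:kernel}, for all integers $\ell,s,t,u,v$,
\begin{align}
|\gamma_\ell|&\le 2c\,\beta(\ell),
\label{eq:lag-bound}\\
|\Cov(G_{st},G_{uv})|&\le 4c^2\{\beta(s-u)+\beta(s-v)+\beta(t-u)+\beta(t-v)\}.
\label{eq:cov-bound}
\end{align}
\end{lemma}

Thus two entries are nearly uncorrelated unless an index of one is close to an index of the other. This remains true when the time intervals they span overlap.

\subsection{The consistency theorem}

The next assumption is that of \citet{you2026}, except that $b_n^3/n\to0$ has been weakened.

\begin{assumption}[Mixing, window, and bandwidth]
\label{ass:estimation}
The sum $B=\sum_{m\in\Z}\beta(m)$ is finite. The window is bounded, with $\lim_{u\downarrow0}w(u)=w(0)=1$. Finally, $b_n\to\infty$ and $b_n^2/n\to0$.
\end{assumption}

\begin{theorem}[Consistency of the estimated kernel ESS]
\label{thm:consistency}
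Under Assumptions~\ref{ass:kernel} and~\ref{ass:estimation}, the series defining $\sigma_k^2$ converges absolutely, and
\[
\hat\gamma_0\to\gamma_0,
\qquad
\hat\sigma_k^2\to\sigma_k^2
\]
in mean square, hence in probability. When $\gamma_0$ and $\sigma_k^2$ are positive,
\[
\Prob(\hat\sigma_k^2>0)\to1,
\qquad
\frac{\widehat{\ESS}_k}{n}\toP\frac{\gamma_0}{\sigma_k^2},
\qquad
\frac{\widehat{\ESS}_k}{\ESS_k^{\mathrm{asy}}}\toP1.
\]
\end{theorem}

In outline, the proof sums the matrix $A$ in two directions. The sum along each diagonal tends to one, which with \eqref{eq:lag-bound} gives the mean. The absolute sum along each row is $O(b_n/n)$, which with \eqref{eq:cov-bound} gives the variance.

\section{Discussion}
\label{sec:discussion}

The proof asks little of the weights. Mean-square convergence of $\tr(WHKH)$ to $\sigma_k^2$ follows whenever $W$ is deterministic and symmetric, its largest absolute row sum is $o(n^{-1/2})$, and its diagonal sums are uniformly bounded and tend to one at each fixed lag. It therefore also covers batch means, which \citet{you2026} mentions as a possible extension.

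\begin{example}[Batch means]
Divide $n=mb$ observations into $m\ge2$ consecutive batches of length $b$. The kernel batch-means estimator is $\tr(WHKH)$ with $W_{st}=1/(n-b)$ when $s$ and $t$ share a batch, and $W_{st}=0$ otherwise. Each row of $W$ sums to $b/(n-b)$, and the diagonal at lag $\ell$ sums to $\frac{m}{m-1}\max(1-|\ell|/b,0)$. The estimator is therefore consistent in mean square under Assumption~\ref{ass:kernel} when $B<\infty$, $b\to\infty$, and $b^2/n\to0$.
\end{example}

We do not claim that the bandwidth condition is optimal. The scalar results cited in the Introduction allow larger bandwidths under different assumptions. As in the original theorem, the process is stationary, the kernel is fixed, and the bandwidth does not depend on the data.

\appendix

\section{Proof of the covariance lemma}

We use the definition of $\beta$ in its standard total-variation form. Let $U$ and $V$ be finite tuples of observations, with every time in $V$ at least $m\ge0$ steps after every time in $U$. To \emph{decouple} them is to replace $U$ by a copy $U'$ independent of $V$. For bounded measurable $f$,
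\begin{equation}
\label{eq:decouple}
|\E f(U,V)-\E f(U',V)|\le2\|f\|_\infty\,\beta(m).
\end{equation}
Indeed, by the definition of $\beta(m)$, the laws of $(U,V)$ and $(U',V)$ differ by at most $\beta(m)$ on finite unions of measurable rectangles. The monotone class theorem extends this bound to all measurable sets.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Decoupling $X_0$ from $X_\ell$ turns $\E G_{0\ell}$ into zero, because $\E\phi(X_0)=0$. Hence \eqref{eq:decouple} gives \eqref{eq:lag-bound}.

For \eqref{eq:cov-bound}, symmetry allows us to assume $s\le t$ and $s\le u\le v$. The covariance is the expectation of $G_{st}(G_{uv}-\gamma_{v-u})$, a function bounded by $2c^2$. If $t\le u$, decouple $(X_s,X_t)$ from $(X_u,X_v)$; the expectation becomes zero because the second factor is centered. If $t>u$, decouple $X_s$ from $(X_t,X_u,X_v)$; the expectation becomes zero because $\phi(X_s)$ is centered. By \eqref{eq:decouple}, the absolute covariance is at most $4c^2\beta(u-t)$ in the first case and $4c^2\beta(u-s)$ in the second.
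\end{proof}

\section{Proof of the consistency theorem}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $r_n=\max_s\sum_t|W_{st}|$. By \eqref{eq:weights}, $r_n\le\|w\|_\infty(2b_n+1)/(n-b_n)$, so $nr_n^2\to0$. Each entry of $A=HWH$ is the corresponding entry of the symmetric matrix $W$, minus a row mean and a column mean, plus the grand mean. Therefore
\begin{equation}
\label{eq:perturbation}
|A_{st}-W_{st}|\le3r_n/n.
\end{equation}

For the mean, let $a_{n,\ell}=\sum_{t-s=\ell}A_{st}$, an empty sum being zero. Summing \eqref{eq:perturbation} along a diagonal gives $|a_{n,\ell}-w_{n,\ell}|\le3r_n$. Hence the $a_{n,\ell}$ are uniformly bounded and tend to one for each fixed $\ell$. Since $\sum_\ell|\gamma_\ell|\le2cB$ by \eqref{eq:lag-bound}, the representation \eqref{eq:gram-sum} and dominated convergence give
\[
\E\hat\sigma_k^2=\sum_{\ell\in\Z}a_{n,\ell}\gamma_\ell\to\sigma_k^2.
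\]

For the variance, summing \eqref{eq:perturbation} along a row gives $\sum_t|A_{st}|\le4r_n$. Expand the variance of \eqref{eq:gram-sum} and apply \eqref{eq:cov-bound}. Its four terms contribute equally because $A$ is symmetric, so
\[
\Var(\hat\sigma_k^2)
\le16c^2\sum_{s,u}\beta(s-u)\sum_t|A_{st}|\sum_v|A_{uv}|
\le256c^2B\,nr_n^2\to0.
\]
Thus $\hat\sigma_k^2\to\sigma_k^2$ in mean square.

The estimator $\hat\gamma_0$ is \eqref{eq:gram-sum} with bandwidth zero, for which $r_n=1/n$ and $w_{n,\ell}=\mathbf 1(\ell=0)$. The same two computations give $\E\hat\gamma_0\to\gamma_0$ and $\Var(\hat\gamma_0)\to0$. Finally, when $\gamma_0$ and $\sigma_k^2$ are positive, convergence in probability gives $\Prob(\hat\sigma_k^2>0)\to1$, and the two ratio limits follow by continuous mapping.
\end{proof}

\end{document}
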